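# A short proof of the singular-value criterion for coherent routing through many nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A particle sent in superposition along two identical sequences of noisy channels can carry classical information even when one sequence alone cannot. Kristjánsson, Zhong, Munson and Chiribella determined when this effect survives at arbitrary length. Suppose that the path is noiseless, and that the capacity of a single sequence tends to zero whichever operation is repeated at its nodes. Then a positive limiting rate is attainable exactly when the channel's vacuum interference operator has singular value 1. We give a shorter proof, for finite-dimensional channels with input dimension at least two. One sum-of-squares identity replaces the analysis of equality cases. A reset at the nodes replaces the limiting argument for attainability: when the criterion holds, it gives capacity exactly $\log_2(5/4)$ at every length $n\ge2$. We also correct a phase condition in the Kraus-operator form of the criterion.

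## I. Introduction

Interference between alternative paths can protect a message from noise. This was exploited in error filtration [1], and later shown to enable communication through channels that transmit nothing when used alone [2, 3]. For two identical, independent devices, the interference is governed by a single operator, called the transformation matrix in Ref. [2] and the vacuum interference operator in Ref. [3].

Kristjánsson, Zhong, Munson and Chiribella [4] extended this analysis to paths with many intermediate nodes. Their main theorem concerns channels whose classical capacity along a definite path vanishes with the length of the path, for every intermediate operation. It states that a noiseless superposition of two paths can maintain a positive rate if and only if the vacuum interference operator has singular value 1, and it gives an equivalent condition on the Kraus operators. Their proof, the only one we know of, examines the equality cases of three inequalities. It then places a unitary at each node and studies the limit of the resulting channels.

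In this paper we prove the theorem by splitting a channel into its coherent part and a completely positive remainder. That such a splitting exists is known [5]. Written explicitly, it gives the Kraus-operator condition at once, and it bounds the capacity gained by superposing paths. To attain a positive rate, we let each node reset the particle's internal state. The overall channel is then the same for all lengths $n\ge2$, so there is no limit to analyse.

## II. Results

**Superposition of two sequences.** We use the model of Refs. [3, 4]. All Hilbert spaces are finite-dimensional, $\|\cdot\|$ is the Euclidean or operator norm, and $C$ is the classical capacity in bits.

A vacuum extension $\widetilde{\mathcal N}$ of a channel $\mathcal N$ has Kraus operators $N_j+\beta_j|\mathrm{vac}\rangle\langle\mathrm{vac}|$, where the $N_j$ are Kraus operators of $\mathcal N$ and $\sum_j|\beta_j|^2=1$. Its vacuum interference operator is $K=\sum_j\bar\beta_jN_j$. The superposition of two independent copies, with the path qubit prepared in $|+\rangle=(|0\rangle+|1\rangle)/\sqrt2$, is the channel

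$$
\begin{aligned}
\mathcal S(\rho)&=\sum_{i,j}S_{ij}\,(\rho\otimes|+\rangle\langle+|)\,S_{ij}^\dagger,\\
S_{ij}&=\beta_jN_i\otimes|0\rangle\langle0|+\beta_iN_j\otimes|1\rangle\langle1|.
\end{aligned}\tag{1}
$$

Let $\mathcal E:\mathcal L(\mathcal H_X)\to\mathcal L(\mathcal H_Y)$ be the channel between successive nodes, and let $\mathcal R:\mathcal L(\mathcal H_Y)\to\mathcal L(\mathcal H_X)$ be the intermediate operation. Give them vacuum extensions with interference operators $F$ and $G$. Under composition, both the Kraus operators and the vacuum amplitudes multiply, and hence so do the interference operators. A sequence of length $n$ is therefore described by

$$
\mathcal N_n=\mathcal E\circ(\mathcal R\circ\mathcal E)^{n-1},\qquad K_n=F(GF)^{n-1}.
$$

We write $\mathcal S_n$ for the superposition (1) of two such sequences.

**Splitting off the coherent part.** For any vacuum-extended channel, define the completely positive map

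$$
\mathcal D(\rho)=\sum_j(N_j-\beta_jK)\,\rho\,(N_j-\beta_jK)^\dagger .
$$

Expanding the products (see Methods) gives

$$
\mathcal N(\rho)=K\rho K^\dagger+\mathcal D(\rho),\tag{2}
$$

$$
\mathcal S(\rho)=K\rho K^\dagger\otimes|+\rangle\langle+|\;+\;\mathcal D(\rho)\otimes\frac I2 .\tag{3}
$$

Thus each use of $\mathcal S$ has two branches. In the first, which has probability at most $\|K\|^2$, the path ends in $|+\rangle$. In the second, the path is a fair coin.

**Characterisation of the channels with a positive limiting rate.** We can now state the main theorem of Ref. [4].

**Theorem 1.** *Let $\mathcal E:\mathcal L(\mathcal H_X)\to\mathcal L(\mathcal H_Y)$ be a channel with $\dim\mathcal H_X\ge2$. Fix a vacuum extension with Kraus operators $E_j+\alpha_j|\mathrm{vac}\rangle\langle\mathrm{vac}|$ and vacuum interference operator $F$. Suppose that $C(\mathcal E\circ(\mathcal Q\circ\mathcal E)^{n-1})\to0$ for every channel $\mathcal Q:\mathcal L(\mathcal H_Y)\to\mathcal L(\mathcal H_X)$. Then the following conditions are equivalent.*

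1. *Some vacuum-extended intermediate operation $\widetilde{\mathcal R}$ gives $\lim_{n\to\infty}C(\mathcal S_n)>0$.*
2. *One of the singular values of $F$ equals 1.*
3. *There are unit vectors $|\phi\rangle\in\mathcal H_X$ and $|\zeta\rangle\in\mathcal H_Y$ such that, for all $j$,*

   *(a) $|\alpha_j|=\sqrt{\langle\phi|E_j^\dagger E_j|\phi\rangle}$, and*

   *(b) $E_j|\phi\rangle=\alpha_j|\zeta\rangle$, so that $\mathcal E(|\phi\rangle\langle\phi|)=|\zeta\rangle\langle\zeta|$.*

*Moreover, if these conditions fail, then $C(\mathcal S_n)\to0$ for every $\widetilde{\mathcal R}$. If they hold, then a single $\widetilde{\mathcal R}$ gives $C(\mathcal S_n)=\log_2(5/4)$ for all $n\ge2$.*

The proof is in Appendix A. The statement differs from that of Ref. [4] in two details, and both changes are necessary.

First, Ref. [4] writes (a) as $\alpha_j=e^{i\theta}\sqrt{\langle\phi|E_j^\dagger E_j|\phi\rangle}$, with one phase $\theta$ for all $j$. This is equivalent to our (a) whenever the nonzero $\alpha_j$ share a phase. One can always arrange this, because multiplying each extended Kraus operator by a phase changes neither $\widetilde{\mathcal E}$ nor $F$. For an arbitrary Kraus representation, however, the common-phase version is false. Take

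$$
E_0=|0\rangle\langle0|,\qquad E_1=|0\rangle\langle1|,\qquad \alpha_0=-\alpha_1=1/\sqrt2 .
$$

This channel is constant, and $F=|0\rangle(\langle0|-\langle1|)/\sqrt2$ has singular value 1, but the amplitudes have opposite signs.

Second, the assumption $\dim\mathcal H_X\ge2$ is tacit in Ref. [4]. With a one-dimensional input every capacity is zero, although $F$ can still have singular value 1.

## III. Discussion

The proof follows the same cycle of implications as Ref. [4].

For $1\Rightarrow2$, we keep the observation of Ref. [4] that $K_n$ decays geometrically when $\|F\|<1$. That paper then passes directly from the outputs to their capacities, a step that can be justified by the continuity theorem of Leung and Smith [6]. We instead prove $C(\mathcal S)\le C(\mathcal N)+\|K\|^2$ by counting the entropy of the fair coins in Eq. (3). Recording the branch in a classical flag is a standard device in capacity bounds (see, e.g., Ref. [7]). Upper bounds for superpositions of completely depolarising channels were obtained by other means in Ref. [8].

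For $2\Rightarrow3$, Ref. [4] sorts the Kraus indices into four classes and saturates a triangle inequality, a Cauchy–Schwarz inequality and a comparison of partial sums. Here it is enough to note that a sum of squares vanishes. The same identity gives $\|F\|\le1$, which Ref. [4] imports from earlier work. The identity is an explicit form of the fact that $F$ is itself a Kraus operator of $\mathcal E$. For that fact and its history, see Vanrietvelde and Chiribella [5, Sec. 2.1].

For $3\Rightarrow1$, the unitary of Ref. [4] requires equal input and output dimensions, and it leaves one to show that two outputs stay apart as $n\to\infty$. The reset avoids both issues and makes no use of the hypothesis on $\mathcal Q$. Its ingredients have precedents. Superposed erasure channels were used for classical communication in Ref. [3], and the interference operator of our reset is of the type allowed in the variable-basis example of Ref. [4]. The resulting channel, Eq. (A3), is the one that Ref. [4] obtains as a limit in its $Z$-channel example. The reset produces it exactly, for every channel satisfying condition 3.

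## IV. Methods

*Derivation of the splitting.* Since $\sum_j\bar\beta_jN_j=K$ and $\sum_j|\beta_j|^2=1$, the four terms in the definition of $\mathcal D$ sum to

$$
\mathcal D(\rho)=\mathcal N(\rho)-K\rho K^\dagger-K\rho K^\dagger+K\rho K^\dagger ,
$$

which is Eq. (2). Now view Eq. (1) as a $2\times2$ block matrix in the path basis $\{|0\rangle,|1\rangle\}$. Its diagonal blocks are $\frac12\mathcal N(\rho)$, and its off-diagonal blocks are $\frac12\sum_{i,j}\bar\beta_i\beta_jN_i\rho N_j^\dagger=\frac12K\rho K^\dagger$. Substituting Eq. (2) into the diagonal blocks gives Eq. (3).

*Standard facts about entropy and capacity.* Write $H(A|B)=H(AB)-H(B)$ and $I(A:B)=H(A)-H(A|B)$, where $H$ is the von Neumann entropy. We use two textbook results.

- Conditioning does not increase entropy: $H(A|BT)\le H(A|B)$ [9].
- The classical capacity of a channel is $\lim_{m\to\infty}\frac1m\sup I(W:B)$. Here $W$ is a classical label for an ensemble of possibly entangled inputs to $m$ uses, $B$ is the joint output, and the supremum is over all such ensembles [10, 11]. For a classical channel this reduces to Shannon's single-use formula.

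## Appendix A: Proof of Theorem 1

Apply Eq. (2) for the channel $\mathcal E$ to a unit vector $|\phi\rangle$, and take the trace:

$$
\sum_j\big\|E_j|\phi\rangle-\alpha_jF|\phi\rangle\big\|^2=1-\big\|F|\phi\rangle\big\|^2 .\tag{A1}
$$

Hence $\|F\|\le1$. The same argument applies to every vacuum interference operator.

**$1\Rightarrow2$.** We first show that every vacuum-extended channel satisfies

$$
C(\mathcal S)\le C(\mathcal N)+\|K\|^2 .\tag{A2}
$$

Use $\mathcal S$ $m$ times on any ensemble with label $W$. Let $Y$ denote the $m$ message outputs and $P$ the $m$ path qubits. Since both terms of Eq. (3) are completely positive, we may add a classical register $T$ that records the branch taken in each use.

Given $T$, the system $P$ is uncorrelated with $WY$, and it has one bit of entropy for each use that took the second branch. Each use takes that branch with marginal probability at least $1-\|K\|^2$. Thus

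$$
H(P|WY)\ge H(P|WYT)\ge m(1-\|K\|^2).
$$

Since $H(P|Y)\le m$, we obtain

$$
I(W:YP)=I(W:Y)+H(P|Y)-H(P|WY)\le I(W:Y)+m\|K\|^2 .
$$

By Eq. (2), the state of $WY$ is the one produced by $\mathcal N^{\otimes m}$. Taking the supremum over ensembles, dividing by $m$ and letting $m\to\infty$ gives Eq. (A2).

If condition 2 fails, then $\|F\|<1$. For every $\widetilde{\mathcal R}$ we have $\|G\|\le1$, so $\|K_n\|\le\|F\|^n$. By Eq. (A2) and the hypothesis with $\mathcal Q=\mathcal R$,

$$
C(\mathcal S_n)\le C(\mathcal N_n)+\|F\|^{2n}\longrightarrow0 .
$$

**$2\Rightarrow3$.** Choose a unit vector $|\phi\rangle$ for which $|\zeta\rangle:=F|\phi\rangle$ has norm 1. Every term on the left of Eq. (A1) then vanishes, which is (b). Taking norms in (b) gives (a). Finally, $\mathcal E(|\phi\rangle\langle\phi|)=\sum_j|\alpha_j|^2|\zeta\rangle\langle\zeta|=|\zeta\rangle\langle\zeta|$.

**$3\Rightarrow1$.** By (b),

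$$
F|\phi\rangle=\sum_j|\alpha_j|^2|\zeta\rangle=|\zeta\rangle,\qquad F^\dagger|\zeta\rangle=\sum_jE_j^\dagger E_j|\phi\rangle=|\phi\rangle .
$$

Extend $|\zeta_0\rangle=|\zeta\rangle$ to an orthonormal basis $\{|\zeta_k\rangle\}$ of $\mathcal H_Y$, and let $\widetilde{\mathcal R}$ have Kraus operators

$$
|\phi\rangle\langle\zeta_k|+\delta_{k0}\,|\mathrm{vac}\rangle\langle\mathrm{vac}| .
$$

Then $\mathcal R$ resets every state to $|\phi\rangle$, and $G=|\phi\rangle\langle\zeta|$, so $GF=|\phi\rangle\langle\phi|$. For all $n\ge2$ it follows that $\mathcal N_n(\rho)=|\zeta\rangle\langle\zeta|$ for every state $\rho$, and that $K_n=|\zeta\rangle\langle\phi|$. Equations (2) and (3) now give

$$
\mathcal S_n(\rho)=|\zeta\rangle\langle\zeta|\otimes\Big(x\,|+\rangle\langle+|+(1-x)\frac I2\Big),\qquad x=\langle\phi|\rho|\phi\rangle .\tag{A3}
$$

This channel measures whether the input is $|\phi\rangle$. It outputs the symbol $+$ if so, and a uniformly random sign otherwise. Because $\dim\mathcal H_X\ge2$, the sender can force either outcome of the measurement. Hence $\mathcal S_n$ and the classical $Z$-channel with error probability $1/2$ simulate each other. With $h$ the binary entropy,

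$$
C(\mathcal S_n)=\max_{0\le u\le1}\big[h(u/2)-u\big]=h(1/5)-2/5=\log_2(5/4)>0
$$

for every $n\ge2$. ∎
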